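# Sequential Truthful Elicitation from Hybrid Crowds with Asymptotically Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker must identify one of $k$ states by consulting a crowd whose members can answer in different formats, from yes/no to exact numbers. She does not know who can use which format or how common each kind of agent is, and she never sees the true state. How many agents does she need? We compare her with an omniscient planner who knows the crowd, dictates each agent's format adaptively, and receives honest answers.

We give a strictly posterior truthful mechanism that knows only the prior and lets agents choose their formats. We assume an unlimited i.i.d. stream of agents, whose signals are costless, have full support, are conditionally independent, and together distinguish the states. Payments may be unbounded. In the truthful equilibrium, the error probability is at most a chosen $\delta\le1/16$. For a parameter $\varepsilon\le 1/2$, the worst-state expected number of agents is $O(\varepsilon^{-1}\log k)$ times the planner's, on every crowd. If the crowd's KL divergences are bounded, the ratio is at most $1+6\varepsilon$ in the limit $\delta\to0$, and it tends to $1$ when $\varepsilon$ decreases suitably with $\delta$. For $\delta\le1/k$, the factor $\log k$ is unavoidable when nobody knows the composition of the crowd. Finally, imposing questionnaires of bounded size can cost an arbitrarily large factor, even with two states.

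## 1 Introduction

Peer prediction pays agents for information about an event that the decision maker cannot verify. Han et al. [2021] observed that real crowds are *hybrid*: some members can give a number, others only a category, and the proportions are unknown. They designed two mechanisms under which each agent reports truthfully in her own format. Their experiments suggest that offering several formats improves accuracy, and they left a theory of accuracy and sample complexity as an open direction.

For such a theory, truthfulness is only part of the problem. A person who can give only a coarse answer can usually give several different coarse answers, and accuracy depends on which one she picks.

**Example 1 (Choosing what to report).** Tomorrow's weather consists of two independent fair bits, rain and wind, and the decision maker needs both. A non-expert can attend to only one. She is right about rain with probability $0.8$ and about wind with probability $0.7$. The crowd may also contain sailors, who are better on wind, and meteorologists, who can give numbers for both. Whether a non-expert should report on rain or on wind depends on who else is in the crowd, which nobody knows.

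This leads to the question of this paper.

**Can agents who choose their own formats, and are paid without verification, be as efficient as agents directed by an omniscient planner?**

Two simple approaches fail. The first is to let the decision maker choose the questionnaire. Since she does not know who will answer it, most agents may be asked a question that wastes their information. Theorem 4 shows that this loss is unbounded.

The second is to let agents choose under a fixed truthful payment. Suppose an agent is paid her mutual information with one peer of each format, as in the second mechanism of Han et al. with the log score and equal coefficients. In a crowd of the non-experts of Example 1, rain pays more than wind. Every agent prefers to report on rain, and no number of such reports reveals the wind.

### 1.1 Our Contributions

**The conceptual contribution** is a benchmark for hybrid crowds (Section 3). We extend the model of Han et al. to $k$ states and sequential arrivals, and give each agent a private *menu* of formats. The benchmark is the best adaptive planner who knows the composition, sees every menu, and faces no incentive constraints.

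**The technical contributions** are one mechanism and two lower bounds, all under Assumptions 1–3.

- The *Search-and-Confirm Mechanism* (SCM) is strictly posterior truthful. It uses no verification and no advance knowledge of signal distributions (Theorem 1).
- In its truthful equilibrium, SCM is within a factor $O(\varepsilon^{-1}\log k)$ of the planner, with a constant that does not depend on the crowd or on $\delta\le 1/16$. For crowds with bounded KL divergences, a suitable choice of $\varepsilon$ matches the planner's leading constant in every state as $\delta\to0$ (Theorem 2).
- For $\delta\le1/k$, ignorance of the composition alone forces a factor $\Omega(\log k)$, even with obedient agents (Theorem 3).
- With $n$ groups, imposed $m$-option questionnaires can need $\Omega(n/m)$ times as many agents as self-selected yes/no answers, as $\delta\to0$ (Theorem 4).

Thus the worst-case price of an unknown composition is $\Theta(\log k)$. Private abilities, strategic behavior and the absence of verification add only a constant factor to it.

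### 1.2 Related Work and Discussions

**Information elicitation without verification.** Peer prediction begins with Miller et al. [2005]. Kong and Schoenebeck [2018a] and Chen et al. [2020] elicit posteriors without knowing the signal distributions, but take each agent's signal as given. Kong and Schoenebeck [2018b] let agents choose among methods in a hierarchy, and Frongillo et al. [2025] study how agents threshold real signals in equilibrium. Our concern is the number of agents that such choices make necessary. The sample complexity studied by Aznag et al. [2026] and Kong [2026] is a different quantity, the number of tasks needed for incentives.

**Sequential scoring.** SCM posts scoring rules one at a time, as in Hanson [2003]. The closest mechanism is the self-resolving market of Srinivasan et al. [2023], which stops at random and scores agents against a later forecast. Its guarantees rely on assumed bounds on the informativeness of signals. We instead remove the bias of the later verdict exactly. This combines the surrogate scoring idea of Liu et al. [2020] with the randomized truncation of Rhee and Glynn [2015].

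**Active hypothesis testing.** Our planner solves a version of the problem of Chernoff [1959]. The asymptotic constant, and the idea of mixing exploration with tests of the leading state, come from that literature [Nitinawarat et al., 2013; Naghshvar and Javidi, 2013]. Playing no-regret weights against best responses appears in Degenne et al. [2019]. In these works the experimenter knows and selects the experiments. Liang and Mu [2020] show that leaving the selection to myopic agents can make learning persistently inefficient.

For noiseless tests, greedy selection is an $O(\log k)$-approximation [Arkin et al., 1998]. The analogous guarantees we know for general noisy tests depend on a noise parameter and use different cost criteria [Chen et al., 2015; Gan et al., 2021]. Theorem 2(ii) has no such parameter. Our search potential is related to the pair weights of Golovin et al. [2010] and the exponential loss of Schapire and Singer [1999]. Lemma 3 is a stopped form of Hellinger subadditivity [Jayram, 2009], and its use with a reference model follows Foster et al. [2021]. Signals spread over many scales, as in Theorem 4, also drive the quantization bounds of Pensia et al. [2024].

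## 2 Preliminaries

Logarithms are natural unless marked, $\odot$ is the coordinatewise product, and $\mathbf 1$ is the all-ones vector. For positive densities $q,q'$ and $a\in(0,1/2]$, let
$$d_a(q,q')=1-\int q^{1-a}q'^{\,a}\in[0,1].$$
It vanishes only when the two distributions coincide. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathrm{kl}$ for its Bernoulli version. *Ville's inequality* states that a nonnegative supermartingale started at $X_0$ ever reaches $\theta$ with probability at most $X_0/\theta$.

A *format* $f$ is a signal space with strictly positive densities $f_1,\dots,f_k$, one per state. The space may be finite or continuous. The *likelihood vector* of a signal $s$ is $f(s)=(f_y(s))_{y\in[k]}$.

We use the following scoring rules, instances of the construction of Savage [1971]. A *rule* is a pair $(a,w)$. Here $a\in(0,1/2]$, and $w$ is a probability distribution on ordered pairs of distinct states whose support connects $[k]$. Put
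$$\phi(r)=\sum_{x\ne z}w_{xz}\,r_x^{1-a}r_z^{a},\qquad G(f)=\sum_{x\ne z}w_{xz}\,d_a(f_x,f_z).$$
We call $G(f)$ the *gain* of $f$. Given a full-support belief $\pi$, the score of a report $r\in\mathbb R^k_{>0}$ in state $y$ is
$$S(r,y)=\frac{\partial_y\phi(\mathbf 1)-\partial_y\phi(r)}{\pi_y}.$$

**Lemma 1.** *Let $Y\sim\pi$, and let an agent who uses format $f$ be paid $S(r,Y)$. After signal $s$, her optimal reports are exactly the positive multiples of $f(s)$. Reporting optimally earns $G(f)$ in expectation.*

*Proof.* With $\ell=f(s)$, her conditional expected score is $\langle\ell,\nabla\phi(\mathbf 1)-\nabla\phi(r)\rangle/\langle\pi,\ell\rangle$. By the weighted AM–GM inequality,
$$\langle\ell,\nabla\phi(r)\rangle=\sum_{x\ne z}w_{xz}\Big[(1-a)\,\ell_x\Big(\frac{r_z}{r_x}\Big)^{a}+a\,\ell_z\Big(\frac{r_x}{r_z}\Big)^{1-a}\Big]\ge\phi(\ell).$$
Equality holds exactly when $r_z/r_x=\ell_z/\ell_x$ on the support of $w$, that is, when $r\propto\ell$. The signal has density $\langle\pi,f(s)\rangle$, so the optimal expected score is $1-\int\phi(f(s))=G(f)$. ∎

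## 3 Our Model

**Ground Truth and Hybrid Crowd.** The state $Y\in[k]$, $k\ge2$, has a commonly known full-support prior $P$. We write $\Pr_y$ and $\mathbb E_y$ for conditioning on $Y=y$. A *crowd* consists of finitely many groups. Group $l$ has a share $\mu_l>0$ and a nonempty menu $\mathcal F^l$ of formats. We call $\mu$ the *composition*.

**Private Signals.** An agent selects one format $f$ from her menu, at no cost, and observes a signal with density $f_Y$. A menu might contain all yes/no coarsenings of an underlying impression, all four-level coarsenings, or the impression itself. With singleton menus and $k=2$, the groups are those of Han et al.

**Reports.** An agent names a format and an answer. Only the resulting likelihood vector is used, so we treat a report as an arbitrary $r\in\mathbb R^k_{>0}$. It is *truthful* if $r\propto f(s)$, which means that it induces her true posterior.

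**Knowledge.** The decision maker knows only $P$. An agent knows her menu and the public history. She need not know anything about the other groups.

**Assumption 1.** Agents $1,2,\dots$ can be consulted without limit. Their groups are i.i.d. from $\mu$ and independent of $Y$. Given $Y$ and her format, an agent's signal is independent of everything before it.

**Assumption 2.** For any states $x\ne z$, some menu contains a format in which $f_x$ and $f_z$ are different distributions.

**Assumption 3.** For every rule, each menu has a format of maximum gain, and ties are broken measurably.

Assumption 2 is necessary for learning the state. Assumption 3 is automatic for finite menus.

**Truthfulness.** Agents are risk neutral. They evaluate a format by averaging, over its signals, the conditional expected payment. We adapt the criterion of Han et al. to the choice of formats.

**Definition 1.** A mechanism with a recommended way of choosing formats is *strictly posterior truthful* if the following holds for every crowd. Suppose all other agents follow the recommendation and report truthfully. Then, given the public history, (1) a consulted agent maximizes her expected payment by doing the same, and (2) whatever her format and signal, every untruthful report pays strictly less in expectation than a truthful one.

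**The Omniscient Planner.** A *planner* knows the crowd. In each round it either stops and outputs a state, or consults a new agent. It sees her menu, picks her format, and sees her signal. It may randomize and use the whole past. Let $T$ be the number of agents it consults. It is *$\delta$-correct* if, for every $y$, it stops and outputs $y$ with $\Pr_y$-probability at least $1-\delta$. Taking infima over $\delta$-correct planners, define
$$N_y^*(\delta)=\inf\mathbb E_y[T],\qquad N^*(\delta)=\inf\max_y\mathbb E_y[T].$$

## 4 Search-and-Confirm Mechanism (SCM)

SCM keeps the product $u$ of the reports so far. The *leader* of $u$ is the state with the largest coordinate, with ties broken by index. The *margin* is the logarithm of the ratio between the two largest coordinates.

**Definition 2.** Given $\delta\in(0,1/16]$ and $\varepsilon\in(0,1/2]$, let
$$\eta=\min\Big\{\frac12,\ \frac{\log(4k)}{\varepsilon\log(1/\delta)}\Big\}.$$
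SCM sets $u_0=\mathbf 1$ and secretly draws an integer $J\ge0$ with $\Pr[J\ge j]=2^{-j}$.

**Rounds.** In round $t$, let $u=u_{t-1}$ have leader $\hat y$. SCM publishes the past reports and, using a fresh coin, posts one of two rules:

- with probability $\varepsilon$, the *search rule*: $a=1/2$ and $w_{xz}\propto\sqrt{u_xu_z}$ for all $x\ne z$;
- otherwise, the *confirmation rule*: $a=\eta$ and $w_{\hat yz}\propto u_z^{\eta}$ for $z\ne\hat y$, with all other weights zero.

Let $S_t$ be the score of the posted rule for the belief $\pi\propto P\odot u$. Agent $t$ is recommended a format of maximum gain in her menu. She reports $r_t$, and SCM sets $u_t=u_{t-1}\odot r_t$.

**Stopping.** Let $T_j$ be the first $t$ at which the margin of $u_t$ is at least $\log(k/\delta)+j$. The *verdict* $V_j$ is the leader at that time. SCM stops after $\tau=T_J$ agents and outputs $V_J$.

**Payments.** Let $j$ be the least index with $T_j\ge t$. Agent $t\le\tau$ is paid
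$$S_t(r_t,V_j)+\sum_{i=j+1}^{J}2^{\,i-j}\big[S_t(r_t,V_i)-S_t(r_t,V_{i-1})\big].\tag{1}$$

That is, an agent is scored against the first verdict that includes her report. A correction applies only if a later verdict differs.

**Theorem 1 (Strict posterior truthfulness of SCM).** *Under Assumptions 1–3, SCM is strictly posterior truthful. In the truthful equilibrium, each consulted agent's expected payment lies in $[0,1]$.*

**Proof Sketch.** The factor $2^{i-j}$ cancels the probability that verdict $i$ is reached. In expectation, (1) therefore telescopes to the score against the limiting verdict. One report, however extreme, cannot change this limit, which is $Y$. So the agent faces exactly the incentives of Lemma 1. The full proof is in Appendix B.

Our main theorem bounds the number of agents.

**Theorem 2 (Sample complexity of SCM).** *Under Assumptions 1–3, the truthful equilibrium of SCM has the following properties.*

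*(i) In every state, SCM stops almost surely and errs with probability at most $\delta$.*

*(ii) For every crowd,*
$$\max_y\mathbb E_y[\tau]\le 2^{16}\,\frac{\log(4k)}{\varepsilon}\,N^*(\delta).$$

*(iii) Fix a crowd in which $\mathrm{KL}(f_x\|f_z)$ is bounded over all formats and states. For every $y$ and fixed $\varepsilon$,*
$$\limsup_{\delta\to0}\frac{\mathbb E_y[\tau]}{N_y^*(\delta)}\le1+6\varepsilon.$$
*With $\varepsilon=(\log(1/\delta))^{-1/2}$, the ratio tends to $1$.*

We have not optimized the constant in (ii).

**Proof Sketch.** Fix the true state $y$ and consider the potentials
$$A(u)=\frac{1}{u_y}\sum_{x\ne z}\sqrt{u_xu_z},\qquad C(u)=\sum_{z\ne y}\Big(\frac{u_z}{u_y}\Big)^{\eta}.\tag{2}$$

**1. Search.** In a search round, the expected relative decrease of $A$ equals the agent's gain, *whichever state is true*. Her self-interested choice therefore decreases $A$ as fast as her menu allows. Since $A\ge1$ while the leader is wrong, such rounds are few.

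**2. Confirmation.** When the leader is $y$, the same holds for $C$ in confirmation rounds. Once $C$ is small enough, SCM stops.

**3. Comparison.** If some planner needs only $N$ agents, then under every posted rule a random agent's best gain is $\Omega(1/N)$ in expectation. SCM does not need to know which formats achieve this, because the agents are paid to find them.

The full proof is in Appendix C.

## 5 Lower Bounds

Call a planner *uninformed* if it is not told the composition. It still sees menus, dictates formats and observes signals. It can therefore simulate any mechanism in which each agent's behavior depends only on her menu, her signal and the history.

**Theorem 3 (Price of an unknown composition).** *For all large $k$ and all $\delta\le1/k$, there is a finite family of crowds satisfying Assumptions 1–3, each with $N^*(\delta)\le2$, with the following property. Every uninformed planner that is $\delta$-correct on all of them has, on one of them,*
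$$\max_y\mathbb E_y[T]\ge\tfrac18\big\lfloor\tfrac12\log_2k\big\rfloor.$$

**Proof Sketch.** Formats come in complementary pairs, and using both halves of a pair settles the question. One pair belongs to every menu. It is hidden among many rarely available pairs, and an uninformed planner cannot single it out in time. See Appendix D.

Next we remove the agents' choice. Let $Y\in\{0,1\}$, and suppose each group's menu consists of the yes/no coarsenings of one finite underlying signal. An *$m$-option questionnaire* is a partition of the possible likelihood ratios $(0,\infty)$ into $m$ cells. A *questionnaire planner* knows the crowd and chooses a questionnaire, adaptively, before each agent arrives. It then learns her group and the cell containing the likelihood ratio of her underlying signal.

**Theorem 4 (Price of imposed formats).** *For all $m,n\ge2$, there is such a crowd with $n$ groups on which every $\delta$-correct $m$-option questionnaire planner has*
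$$\mathbb E_1[T]\ge(1-o(1))\,\frac{n}{3(m+1)}\,N_1^*(\delta)\qquad\text{as }\delta\to0.$$

**Proof Sketch.** Each group's information lies in one rare value of its likelihood ratio. That value is common noise for every higher group, so one answer option can serve only one group. See Appendix E.

## 6 Conclusions and Future Work

In a sequential hybrid crowd, letting agents choose their formats can replace both knowledge of the crowd and control over it. The loss is $\Theta(\log k)$ in the worst case, and it can be made to vanish at high accuracy when KL divergences are bounded.

Our guarantees concern the truthful equilibrium, and we do not exclude others. Realized payments can be negative and unbounded, and formats are costless. It would be valuable to know what survives under limited liability, private costs, or simultaneous reports.

## A Helping Lemmas

For a nonnegative function $g$ of formats, write
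$$\mathcal B[g]=\sum_l\mu_l\sup_{f\in\mathcal F^l}g(f).$$
Let $f^t$ be the format used in round $t$. A planner decides whether $T\ge t$ before the $t$-th menu is drawn. Hence, whatever the laws of the signals,
$$\mathbb E\sum_{t\le T}g(f^t)\le\mathbb E[T]\,\mathcal B[g].\tag{3}$$

**Lemma 2 (Counting rounds).** *Let $X_t\ge0$ be adapted, let $I_t\in\{0,1\}$ be determined before round $t$, and let $\rho\in(0,1]$. Suppose that $\mathbb E[X_t\mid\text{past}]\le(1-\rho I_t)X_{t-1}$, and that $I_t=1$ implies $X_{t-1}\ge\theta>0$. Then*
$$\mathbb E\sum_tI_t\le\frac{\log^+(X_0/\theta)+2}{\rho}.$$

*Proof.* Since $(1-\rho)e^\rho\le1$, the process $X_t\exp(\rho\sum_{i\le t}I_i)$ is a supermartingale. If $\sum_tI_t>h$ for an integer $h\ge0$, the process is at least $\theta e^{\rho h}$ just before the $(h+1)$-th marked round. By Ville's inequality, this has probability at most $\min\{1,(X_0/\theta)e^{-\rho h}\}$. The sum over $h\ge0$ is at most $1+(\log^+(X_0/\theta)+1)/\rho$. ∎

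**Lemma 3 (Evidence a planner must collect).** *Run one planner under two laws $Q$ and $Q'$, in which format $f$ produces signals with positive densities $q^f$ and $q'^f$ respectively. Suppose $Q(T<\infty)=1$. Let $E$ be the event that the planner stops with a given output. For $a\in(0,1/2]$, put*
$$b=Q(E)^{1-a}Q'(E)^a+Q(E^c)^{1-a}Q'(E^c)^a.$$
*Then*
$$\mathbb E_Q\sum_{t\le T}d_a\big(q^{f^t},q'^{f^t}\big)\ge\frac{(1-b)^2}{4}.$$

*Proof.* Call the left side $\Sigma$ and its summands $d_t$. Hölder's inequality gives $b\le1$, and we may assume $b<1$. Let $\Lambda_t$ be the likelihood ratio of $Q'$ to $Q$ after $t$ rounds, which is a $Q$-martingale. Put $K=4/(1-b)^2$, and let $\sigma$ be the first time that $\Lambda_t\ge K$.

Given the past and $f^t$, round $t$ decreases $\Lambda^a$ by $\Lambda_{t-1}^ad_t$ in expectation. For $t\le\sigma$, this is at most $K^{1/2}d_t$. The variables $\Lambda^a_{T\wedge\sigma\wedge t}$ are bounded in $L^{1/a}$, hence uniformly integrable. Summing over rounds gives
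$$1-\mathbb E_Q\Lambda_{T\wedge\sigma}^a\le K^{1/2}\Sigma.$$
Separating the cases $T\le\sigma$ and $\sigma<T$ gives
$$\Lambda^a_{T\wedge\sigma}\le\Lambda_T^a+K^{-1/2}\Lambda_{T\wedge\sigma}.$$
Hölder's inequality on $E$ and on $E^c$ gives $\mathbb E_Q\Lambda_T^a\le b$. Also $\mathbb E_Q\Lambda_{T\wedge\sigma}\le1$. Thus $\Sigma\ge K^{-1/2}(1-b-K^{-1/2})=(1-b)^2/4$. ∎

Let $G_u$ be the gain under the search rule at $u$. Define the *search rate* and the *confirmation rate*
$$\kappa=\inf_{u}\mathcal B[G_u],\qquad\rho_y(\eta)=\min_{\lambda}\mathcal B\Big[\sum_{z\ne y}\lambda_z\,d_\eta(f_y,f_z)\Big],$$
where $\lambda$ ranges over distributions on $[k]\setminus\{y\}$. Both rates are at most $1$. Both are positive by Assumption 2, because every weight vector gives some pair weight at least $1/k^2$.

From now on, we let the rounds of SCM continue forever. This infinite process does not depend on $J$, which only determines where it is cut.

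**Lemma 4 (Progress).** *If agents follow the recommendation and report truthfully, then from any positive starting vector the margin almost surely reaches every level. From $u_0=\mathbf 1$,*
$$\mathbb E_y[\tau]\le\frac{\eta\log(1/\delta)+2\log(4k)}{(1-\varepsilon)\rho_y(\eta)}+\frac{2\log(4k)}{\varepsilon\kappa}.\tag{4}$$

*Proof.* Fix the state $y$ and a level $H>0$, and use the potentials (2). For a format $f$, let $u'=u\odot f(s)$ with $s\sim f_y$. We have $\mathbb E_y[\sqrt{f_xf_z}/f_y]=1-d_{1/2}(f_x,f_z)$ and $\mathbb E_y[(f_z/f_y)^\eta]=1-d_\eta(f_y,f_z)$. Therefore
$$\mathbb E_yA(u')=A(u)\big(1-G_u(f)\big),\qquad\mathbb E_yC(u')=C(u)\Big(1-\sum_{z\ne y}\lambda_zd_\eta(f_y,f_z)\Big),$$
where $\lambda_z\propto u_z^\eta$. Both potentials are thus supermartingales for any choice of formats.

*Rounds whose leader is not $y$.* In such a round $A\ge1$. With probability $\varepsilon$ the agent maximizes $G_u$, so $A$ is multiplied by at most $1-\varepsilon\kappa$ in expectation. Since $A(\mathbf 1)\le k^2$, Lemma 2 bounds the expected number of these rounds by
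$$\frac{2\log k+2}{\varepsilon\kappa}.$$

*Rounds with leader $y$ and margin below $H$.* In such a round $C\ge e^{-\eta H}$. With probability $1-\varepsilon$ the agent maximizes $\sum_z\lambda_zd_\eta(f_y,f_z)$, so $C$ is multiplied by at most $1-(1-\varepsilon)\rho_y(\eta)$ in expectation. Since $C(\mathbf 1)\le k$, the expected number of these rounds is at most
$$\frac{\eta H+\log k+2}{(1-\varepsilon)\rho_y(\eta)}.$$

Until the margin reaches $H$, every round is of one of these two kinds. A different starting vector changes only the initial potentials, which proves the first claim. For (4), take $H=\log(k/\delta)+J$, average over $J$, and use $\mathbb E J=1$ and $\eta\le1/2$. ∎

## B Proof of Theorem 1

Fix agent $t$, and let all others follow the recommendation and report truthfully. Given all earlier menus, formats and signals, and the coins so far, the posterior of $Y$ is $\pi\propto P\odot u_{t-1}$. This is a function of the public history, so it is also the posterior given that history.

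The index $j$ in (1) is determined by $u_0,\dots,u_{t-1}$, and the agent is consulted exactly when $J\ge j$. Being consulted therefore says nothing more about $Y$. Given that she is consulted, $J$ is independent of the rest of the infinite process, and $\Pr[J\ge i]=2^{j-i}$ for $i\ge j$.

Now condition also on $Y=y$, on her format and signal, and on an arbitrary report $r_t$. By Lemma 4 started at $u_t$, every $T_i$ is almost surely finite. After round $t$, each ratio $u_z/u_y$ is a nonnegative martingale. For $i\ge j$, a verdict $V_i=z\ne y$ requires this ratio to be at least $(k/\delta)e^i$ at time $T_i\ge t$. Ville's inequality gives
$$\Pr\nolimits_y[V_i\ne y]\le\frac\delta k\,e^{-i}\sum_{z\ne y}\frac{u_{t,z}}{u_{t,y}}.$$

These probabilities are summable in $i$, and $S_t(r_t,\cdot)$ is a fixed vector. So the series (1) converges absolutely in expectation. Averaging over $J$ cancels the factors $2^{i-j}$, and the expected payment telescopes to
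$$\lim_{i\to\infty}\mathbb E_y\,S_t(r_t,V_i)=S_t(r_t,y).$$

This holds for every report, so Lemma 1 applies. Truthful reports are the only optimal ones, and format $f$ is worth $G(f)\in[0,1]$. The recommended format maximizes this value. ∎

## C Proof of Theorem 2

### C.1 Part (i)

SCM stops almost surely by Lemma 4. A wrong output $z$ requires the martingale $u_z/u_y$, which starts at $1$, to reach $k/\delta$. Ville's inequality and a union bound give error probability at most $(k-1)\delta/k$.

### C.2 Part (ii)

**The confirmation rate is at least $1/(16N_y^*(\delta))$.** The choice of $\eta$ ensures $\delta^\eta\le1/4$. Take a $\delta$-correct planner with $\mathbb E_yT<\infty$. For $z\ne y$, apply Lemma 3 with $Q=\Pr_y$, $Q'=\Pr_z$, $a=\eta$ and output $y$. Then $b\le\delta^\eta+\delta^{1-\eta}\le1/2$, so
$$\mathbb E_y\sum_{t\le T}d_\eta(f^t_y,f^t_z)\ge\frac1{16}.$$
Average over $z$ using the minimizing $\lambda$, and apply (3). This gives $\mathbb E_y[T]\,\rho_y(\eta)\ge1/16$.

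**The search rate is at least $2^{-14}/N^*(\delta)$.** Fix $u$, and let $\lambda$ be the distribution on $[k]$ with $\lambda_x\propto\sqrt{u_x}$. For a format $f$, put
$$v=\sum_x\lambda_x\sqrt{f_x},\qquad q^f=v^2/\|v\|_2^2.$$
Then $q^f$ is a positive density and $\|v\|_2\le1$. Moreover,
$$\sum_x\lambda_xd_{1/2}(q^f,f_x)=1-\|v\|_2\le1-\|v\|_2^2=\Big(1-\sum_x\lambda_x^2\Big)G_u(f)\le2(1-\lambda_{\max})\,G_u(f).\tag{5}$$

Take a $\delta$-correct planner with $\max_y\mathbb E_yT=N<\infty$. Halt it without an output if it tries to consult more than $16N$ agents. Let $E_x$ be the event that the modified planner outputs $x$. By Markov's inequality, $\Pr_x[E_x]\ge1-\delta-1/16\ge7/8$.

Let $Q$ be the law under which each format $f$ produces signals from $q^f$. The events $E_x$ are disjoint, so $Q(E_x)\le1/2$ for all but at most one $x$. For each such $x$, apply Lemma 3 with $Q'=\Pr_x$ and $a=1/2$. Here $b$ is largest when the two probabilities are closest, so
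$$b\le\sqrt{\tfrac12\cdot\tfrac78}+\sqrt{\tfrac12\cdot\tfrac18}=\frac{\sqrt7+1}{4},\qquad\frac{(1-b)^2}{4}\ge2^{-9}.$$
These states have total $\lambda$-weight at least $1-\lambda_{\max}>0$. Average over $x$, and apply (5) and (3):
$$2^{-9}(1-\lambda_{\max})\le16N\cdot2(1-\lambda_{\max})\,\mathcal B[G_u].$$
Hence $\mathcal B[G_u]\ge2^{-14}/N$.

**Combining the two rates.** We have $\eta\log(1/\delta)\le\log(4k)/\varepsilon$, $\varepsilon\le1/2$ and $N_y^*(\delta)\le N^*(\delta)$. So the two terms of (4) are at most $64$ and $2^{15}$ times $N^*(\delta)\log(4k)/\varepsilon$, respectively.

### C.3 Part (iii)

Define
$$g_0(\lambda)=\mathcal B\Big[\sum_{z\ne y}\lambda_z\mathrm{KL}(f_y\|f_z)\Big],\qquad D_y=\inf_\lambda g_0(\lambda).$$
By Assumption 2 and the bound on the divergences, $0<D_y<\infty$.

**The planner.** Consider a $\delta$-correct planner and $z\ne y$. Apply the chain rule to its first $h$ rounds, and data processing to the event that it has output $y$ by then. Letting $h\to\infty$ gives the standard bound
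$$\mathbb E_y\sum_{t\le T}\mathrm{KL}(f^t_y\|f^t_z)\ge\mathrm{kl}(1-\delta,\delta)=(1-o(1))\log(1/\delta).\tag{6}$$
Averaging over $z$ with any $\lambda$ and using (3) yields $N_y^*(\delta)\ge(1-o(1))\log(1/\delta)/D_y$.

**The mechanism.** Let
$$g_\eta(\lambda)=\mathcal B\Big[\sum_{z\ne y}\lambda_z\,d_\eta(f_y,f_z)/\eta\Big],$$
which is continuous in $\lambda$. As $\eta\downarrow0$, the quantity $(1-x^\eta)/\eta$ increases to $-\log x$. Monotone convergence then gives $g_\eta\uparrow g_0$ pointwise.

Let $c=\lim_{\eta\downarrow0}\min_\lambda g_\eta(\lambda)$, so that $c\le D_y$. The sets $\{g_\eta\le c\}$ are nonempty, compact and nested. At a common point we have $g_0\le c$. Hence $c=D_y$, that is, $\rho_y(\eta)/\eta\to D_y$.

Whether $\varepsilon$ is fixed or equals $(\log(1/\delta))^{-1/2}$, we have $\eta\to0$, and eventually $\log(4k)=\varepsilon\eta\log(1/\delta)$. The rate $\kappa$ does not depend on $\delta$, so the second term of (4) is $o(\log(1/\delta))$. Therefore
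$$\mathbb E_y[\tau]\le\Big(\frac{1+2\varepsilon}{1-\varepsilon}+o(1)\Big)\frac{\log(1/\delta)}{D_y}.$$
For $\varepsilon\le1/2$, the leading fraction is at most $1+6\varepsilon$.

Finally, a planner can simulate SCM with truthful agents, so the ratio in (iii) is at least $1$. This proves (iii), and also shows that
$$N_y^*(\delta)=(1+o(1))\log(1/\delta)/D_y.\tag{7}$$
∎

## D Proof of Theorem 3

Name the states $0,1,\dots,K$, where $K=k-1$. Put
$$h=\lfloor\tfrac12\log_2k\rfloor,\qquad q=\frac1{16h^2},\qquad M=16h\,q^{-h}.$$

**The formats.** For large $k$, there are sets $B_1,\dots,B_M\subseteq[K]$ such that any $h$ of them, with any subfamily complemented in $[K]$, have at least two common elements. To see this, choose the sets independently and uniformly. A given intersection is too small with probability at most $K(1-2^{-h})^{K-1}=e^{-\Omega(\sqrt k)}$. There are at most $(2M)^h=e^{O(h^2\log h)}$ intersections, so a union bound applies.

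For $B\subseteq[K]$, the *noiseless test* $B$ returns $Y$ if $Y\in B$, and $\bot$ otherwise. To obtain a full-support format, replace the result by a uniform element of $[K]\cup\{\bot\}$ with probability $\gamma=\delta/(4h)$. *Pair $i$* consists of the formats for $B_i$ and $[K]\setminus B_i$.

**The crowds.** In crowd $i^*\in[M]$, each menu contains pair $i^*$, and contains each other pair independently with probability $q$. A planner who knows $i^*$ uses the two halves of that pair and errs with probability at most $2\gamma\le\delta$. So $N^*(\delta)\le2$.

**The uninformed planner.** Suppose it is $\delta$-correct and has $\mathbb E_0T\le h/8$ on every crowd. Draw $i^*$ uniformly, and run the planner for at most $h$ rounds on *noiseless* tests. Removing the noise changes each probability by at most $h\gamma=\delta/4$. Let $E$ be the event that it outputs $0$ within these rounds. Then
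$$\Pr\nolimits_0[E]\ge\frac78-\frac{5\delta}4,\qquad\sum_{y=1}^K\Pr\nolimits_y[E]\le K\cdot\frac{5\delta}4<\frac54.\tag{8}$$

In state $0$ every signal is $\bot$, so the planner's choices depend only on the menus and its coins. Given the first $t$ menus, $i^*$ is uniform on the pairs common to all of them. The number of such pairs is distributed as $1+\mathrm{Bin}(M-1,q^t)$, and its reciprocal has mean at most $1/(Mq^t)$. So the planner ever uses pair $i^*$ with probability at most $h/(Mq^h)=1/16$.

Any other pair that it uses reappears in a later menu with probability at most $hq$. So it uses some such pair twice with probability at most $h^2q=1/16$.

Thus, in state $0$, with probability at least $3/4-5\delta/4$, the event $E$ occurs and all tests come from distinct pairs. In that case, at least two states of $[K]$ lie in none of the tested sets. With the same menus and coins, the run in each of those states is identical and also outputs $0$. Hence
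$$\sum_{y=1}^K\Pr\nolimits_y[E]\ge\frac32-\frac{5\delta}2\ge\frac54$$
for $k\ge10$, contradicting (8). ∎

## E Proof of Theorem 4

**The crowd.** Let $q=1/(32n^2)$ and $a_l=q^{\,n-l}$ for $l\in[n]$. We specify the underlying signal of group $l$ by the law, in state $0$, of its likelihood ratio $X=f_1/f_0$:

- $X=1+a_l$ with probability $q$;
- $X=1+a_j$ with probability $1/(2n)$, for each $j<l$;
- otherwise, $X$ takes the single value below $1$ that makes $\mathbb E_0X=1$.

The last case has probability at least $1/2$, and $\mathbb E_0(X-1)^+\le2qa_l$. So the last value is positive, and $\mathbb E_0|X-1|\le4qa_l$. Give group $l$ the share $\mu_l=Z/(qa_l^2)$, where $Z$ normalizes the shares.

**Self-selected answers.** The yes/no format asking whether $X=1+a_l$ has divergence
$$\mathrm{kl}\big(q(1+a_l),q\big)\ge q\big[(1+a_l)\log(1+a_l)-a_l\big]\ge qa_l^2/3,$$
since $a_l\le1$. Thus $D_1\ge nZ/3$.

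**Questionnaires.** Fix a questionnaire. Since $\mathrm{KL}\le\chi^2$, the divergence of group $l$'s answer is at most
$$\sum_{\text{cells }c}\frac{\big(\mathbb E_0[(X-1)\mathbf 1_{X\in c}]\big)^2}{\Pr_0[X\in c]},$$
where the sum is over cells of positive probability.

Say that a cell *isolates* $l$ if the only value of group $l$ that it contains is $1+a_l$. Such a cell contributes $qa_l^2$. Every other cell in the sum has probability at least $1/(2n)$. Together these other cells contribute at most $2n(4qa_l)^2=qa_l^2/n$.

A cell that isolates $l$ contains no $1+a_j$ with $j<l$. So each cell isolates at most one group. Averaged over groups, the divergence per agent is therefore at most $Z(m+1)$.

The questionnaire is chosen before the group is drawn, so (6) gives
$$\mathbb E_1[T]\ge(1-o(1))\,\frac{\log(1/\delta)}{Z(m+1)}.$$
By (7), $N_1^*(\delta)\le(1+o(1))\,3\log(1/\delta)/(nZ)$. Dividing the two bounds proves the theorem. ∎
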